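# Super-Halley method without a Lipschitz condition on the second derivative

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove a semilocal convergence theorem for Super-Halley method in Banach spaces in which the variation of the second derivative is only controlled from the starting point, by an arbitrary modulus. The criterion is the usual existence condition for a scalar majorant, with the initial residual divided by an explicit constant $\kappa\ge 0.864$. The constant is larger for a global modulus or a Hölder condition, and it equals one under an inequality that is strictly weaker than the Lipschitz condition. Examples in the plane show that the value one is lost if that inequality is relaxed by any constant factor.

*Keywords:* Non-linear equation; Super-Halley method; Kantorovich assumptions; Majorizing sequences; Hölder condition; Center conditions

## 1. Introduction

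Deciding from initial data whether an iterative process will converge is a classical problem. For Newton's method it is answered by Kantorovich's theory [12]. For third order methods the answer is less complete, because the exact criteria that are known require a rather regular second derivative.

Let $X$, $Y$ be Banach spaces and let $F:\Omega\subseteq X\to Y$ be twice Fréchet differentiable in an open convex set $\Omega$. Super-Halley method for $F(x)=0$ is

$$x_{n+1}=x_n-\Big[I+\tfrac12L_F(x_n)\big(I-L_F(x_n)\big)^{-1}\Big]\Gamma_nF(x_n),\qquad n\ge0,\tag{1}$$

where $\Gamma_n=F'(x_n)^{-1}$ and $L_F(x_n)=\Gamma_nF''(x_n)(\Gamma_nF(x_n),\cdot)$. Suppose that $\|\Gamma_0F(x_0)\|\le a$, $\|\Gamma_0F''(x_0)\|\le b$ and that $\Gamma_0F''$ has Lipschitz constant $k$. Following a technique of Yamamoto [17], Gutiérrez and Hernández [10, Theorem 3.5] proved that (1) converges if

$$p(t)=a-t+\frac b2t^2+\frac k6t^3\tag{2}$$

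has two positive roots, possibly equal, and $\Omega$ contains a suitable ball. The condition on $p$ cannot be improved, since $p(t)=0$ is itself an equation of this kind. What can be weakened is the Lipschitz condition.

This has been done in two ways. Han [11], Wang and Li [16] and Ling and Xu [13] replace $p$ by more general majorants for methods of Halley type. The assumption in [13] is

$$\|\Gamma_0(F''(y)-F''(x))\|\le \ell(\|x-x_0\|+\|y-x\|)-\ell(\|x-x_0\|),\tag{3}$$

with $\ell$ increasing and convex. The criterion remains exact, but $F''$ is still locally Lipschitz. The second way uses recurrence relations together with a uniform bound for $F''$ on the domain [8,9]. It has been applied to (1) when $F''$ is Hölder or $\omega$-continuous [14,15]. For Halley's method, a Lipschitz condition centered at $x_0$ is considered in [3]. For Newton's method such a centered condition is enough, with the same polynomial (2); see Ref. [6], and Ref. [4] for other moduli.

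In this paper we assume only that $\|\Gamma_0(F''(x)-F''(x_0))\|\le\omega(\|x-x_0\|)$, with $\omega$ continuous and non-decreasing. With $\ell=b+\omega$, this implies

$$\|\Gamma_0F''(x)\|+\|\Gamma_0(F''(y)-F''(x))\|\le C\,\ell(\|x-x_0\|+\|y-x\|)\tag{4}$$

for some $C\in[1,3]$. We show in Theorem 3.4 that (1) converges if

$$\frac a{\kappa(C)}-t+\int_0^t(t-\tau)\ell(\tau)\,d\tau$$

has a positive root and $\Omega$ contains the same kind of ball as in [10]. Here $\kappa(C)$ is explicit, $\kappa(1)=1$ and $\kappa(3)>0.864$.

The case $C=1$ contains the theorem of [10] and condition (3), and it also includes operators whose second derivative is not locally Lipschitz. A Hölder condition of exponent $\nu$ gives $C=2^{1-\nu}$. No criterion based on $a$, $b$, $\omega$ alone can admit values of $a$ larger than ours by more than the factor $1/\kappa$, at least when $\omega(0)=0$, because solutions may cease to exist. A uniform bound for $F''$ is a further datum that we do not use, so the results of [8,9,14,15] are not formally special cases of ours. Example 1 compares the two approaches.

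Finally, Theorem 3.7 shows that $\kappa$ cannot be replaced by $1$ for any $C>1$. In particular, the theorem of [6] for Newton's method is false for (1). We do not determine the best constant for $C>1$, nor whether a factor is needed within the Hölder class.

## 2. Majorizing sequences for scalar equations

Let $a>0$, $b\ge0$ and $1\le C\le3$. Let $\omega:[0,\infty)\to[0,\infty)$ be continuous and non-decreasing, and suppose that $\ell=b+\omega$ is positive on $(0,\infty)$. We do not require $\omega(0)=0$.

Consider the equation

$$(C-1)\lambda(4-\lambda)=(1-\lambda)(16-12\lambda+\lambda^2).\tag{5}$$

On $[0,1]$ its left side is non-decreasing and vanishes at $0$, while its right side decreases from $16$ to $0$. So it has a unique root $\lambda\in(0,1]$, and we define

$$\kappa=\kappa(C)=\frac{2\sqrt\lambda}{1+\sqrt\lambda}.$$

The function $\kappa(C)$ is continuous and decreasing, and $\kappa(1)=1$. Some values are given in Table 1.

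**Table 1.** The constants, rounded down

| $C$ | $1$ | $\sqrt2$ | $2$ | $3$ |
|---|---|---|---|---|
| $\lambda$ | 1 | 0.835 | 0.708 | 0.578 |
| $\kappa$ | 1 | 0.955 | 0.914 | 0.864 |

Let us write

$$\varphi(t,s)=\int_0^s(s-\tau)\ell(t+\tau)\,d\tau,\qquad f(t)=\frac a\kappa-t+\varphi(0,t).\tag{6}$$

Then $f''=\ell$ and $f(t+s)=f(t)+f'(t)s+\varphi(t,s)$. In this section we assume that $f$ has a positive root, and we call $r_1$ the smallest one.

We start at $t_0=0$, $\rho_0=a$. Given $t_n$ and $\rho_n$, we choose any $\beta_n\in[0,\ell(t_n)]$ and put

$$\sigma_n=-f'(t_n),\qquad u_n=\frac{\rho_n}{\sigma_n},\qquad v_n=\frac{\beta_nu_n^2}{2(\sigma_n-\beta_nu_n)},\qquad d_n=u_n+v_n,$$

$$t_{n+1}=t_n+d_n,\qquad \rho_{n+1}=\rho_n-\sigma_nd_n+C_n\,\varphi(t_n,d_n),\tag{7}$$

where $C_0=1$ and $C_n=C$ for $n\ge1$. The quadratic $q_n(s)=\rho_n-\sigma_ns+\frac12\beta_ns^2$ satisfies

$$q_n(s)=-(\sigma_n-\beta_nu_n)(s-d_n)+\tfrac12\beta_n(s-u_n)^2.\tag{8}$$

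Before studying (7) we give two lemmas. The first extends the inequality $ff''/f'^2\le1/2$ used by Altman [1] (see also [10, Lemma 2.2]).

**Lemma 2.1.** *Let $0\le t<r_1$, $\sigma=-f'(t)$ and $m=\sigma^2/(2f(t))$. Then $\sigma>0$, $\ell(t)\le m$ and*

$$\varphi(t,s)\le\tfrac12ms^2,\qquad 0\le s\le r_1-t.$$

**Proof.** Let $e=r_1-t$. From $f(r_1)=0$ we obtain $\sigma e=f(t)+\varphi(t,e)>0$, and

$$\varphi(t,e)=\sigma e-f(t)\le\frac{\sigma^2e^2}{4f(t)}=\tfrac12me^2.$$

The quotient $\varphi(t,s)/s^2=\int_0^1(1-\theta)\ell(t+\theta s)\,d\theta$ is non-decreasing in $s$ and tends to $\ell(t)/2$ as $s\to0$. Both inequalities follow. $\square$

**Lemma 2.2.** *Suppose $0\le t_n<r_1$ and $0<\rho_n\le f(t_n)$. Then $\beta_nu_n\le\sigma_n/2$, $t_n<t_{n+1}<r_1$ and $\rho_{n+1}>0$. Moreover, with $m=\sigma_n^2/(2f(t_n))$,*

$$\frac{md_n}{\sigma_n}\le\psi\Big(\frac{\rho_n}{2f(t_n)}\Big),\qquad \psi(z)=z+\frac{z^2}{2(1-z)}.\tag{9}$$

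**Proof.** We omit the index $n$. Let $z=mu/\sigma=\rho/(2f(t))\le1/2$. As $\beta\le m$, we have $\beta u/\sigma\le z$ and $v/u\le z/(2(1-z))$. This gives (9).

In particular $\beta d/\sigma\le\psi(1/2)=3/4$, so $q$ is strictly decreasing on $[0,d]$. By (8), $q(d)=\frac12\beta v^2\ge0$, with strict inequality if $\beta>0$. The function $\tilde q(s)=\rho-\sigma s+\varphi(t,s)$ satisfies $\tilde q(s)\ge q(s)$, with strict inequality if $\beta=0$ and $s>0$. Hence $\tilde q>0$ on $[0,d]$. Since $f(t+s)\ge\tilde q(s)$, we obtain $t+d<r_1$. Finally, $\rho_{n+1}\ge\tilde q(d)>0$. $\square$

**Theorem 2.3.** *For every choice of $\beta_n\in[0,\ell(t_n)]$, the sequences (7) are well-defined and*

$$0<\rho_n\le\lambda f(t_n),\qquad n\ge1.\tag{10}$$

*The sequence $\{t_n\}$ increases strictly to a limit $t^*\le r_1$, and $\rho_n\to0$. If $C=1$, then $\rho_n=f(t_n)$, $t^*=r_1$ and $r_1-t_n\le2^{-n}r_1$.*

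**Proof.** Since $\rho_0=\kappa f(0)$, Lemma 2.2 applies at $n=0$. We have $a\le t_1<r_1$ and

$$\rho_1=f(t_1)-(1-\kappa)f(0).$$

By Lemma 2.1, $f$ decreases on $[0,r_1]$ and

$$f(t_1)\le f(a)\le f(0)-a+\frac{a^2}{4f(0)}=\Big(1-\frac\kappa2\Big)^2f(0).$$

The definition of $\kappa$ gives $1-\kappa=(1-\lambda)(1-\kappa/2)^2$. Therefore $(1-\kappa)f(0)\ge(1-\lambda)f(t_1)$, and (10) holds for $n=1$.

Suppose now that $t_n<r_1$ and (10) holds for some $n\ge1$. Lemma 2.2 gives $t_{n+1}<r_1$, $\rho_{n+1}>0$ and

$$y:=\frac{md_n}{\sigma_n}\le\psi\Big(\frac\lambda2\Big)=\frac{\lambda(4-\lambda)}{4(2-\lambda)}.$$

Equation (5) says that $(C-1)y=(1-\lambda)(2-y)$ when $y=\psi(\lambda/2)$. Hence

$$(C-1)y\le(1-\lambda)(2-y).$$

Let $\Delta=f(t_n)-f(t_{n+1})=\sigma_nd_n-\varphi(t_n,d_n)$. By Lemma 2.1,

$$\varphi(t_n,d_n)\le\tfrac12\sigma_nd_n\,y,\qquad \Delta\ge\tfrac12\sigma_nd_n(2-y).$$

Thus $(C-1)\varphi(t_n,d_n)\le(1-\lambda)\Delta$, and

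$$\rho_{n+1}=\rho_n-\Delta+(C-1)\varphi(t_n,d_n)\le\lambda f(t_n)-\lambda\Delta=\lambda f(t_{n+1}).$$

This completes the induction. So $\{t_n\}$ converges, and $\rho_n=\sigma_nu_n\le d_n\to0$.

If $C=1$, then $\rho_0=f(0)$ and (7) gives $\rho_n=f(t_n)$. As $-f'$ is concave and $-f'(r_1)\ge0$, we have $f(t_n)\ge\frac12\sigma_n(r_1-t_n)$. Hence $d_n\ge u_n\ge\frac12(r_1-t_n)$, and the last assertions follow. $\square$

**Note.** If $C=1$ and $\beta_n=\ell(t_n)$, then $\{t_n\}$ is the Super-Halley sequence for $f$.

## 3. Convergence in Banach spaces

We keep the notation of Section 2, and we assume the following conditions:

(i) $\Gamma_0=F'(x_0)^{-1}$ exists at some $x_0\in\Omega$, with $\|\Gamma_0F(x_0)\|\le a$ and $\|\Gamma_0F''(x_0)\|\le b$.

(ii) $\|\Gamma_0(F''(x)-F''(x_0))\|\le\omega(\|x-x_0\|)$ for $x\in\Omega$.

(iii) The function $f$ in (6) has a positive root, the smallest being $r_1$.

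(iv) Inequality (4) holds for $x,y\in\Omega$ with $\|x-x_0\|+\|y-x\|\le r_1$.

(v) $\overline{B(x_1,r_1-t_1)}\subseteq\Omega$, where $t_1=a+ba^2/(2(1-ab))$.

By Lemma 2.2, $ab\le1/2$, so $x_1$ is defined and $\|x_1-x_0\|\le t_1$. In particular, (v) holds if $\overline{B(x_0,r_1)}\subseteq\Omega$. No continuity of $F''$ is assumed.

In (7) we take $\beta_0=b$. For $n\ge1$, when $\|x_n-x_0\|\le t_n$, we call $\beta_n$ *admissible* if $\|\Gamma_0F''(x_n)\|\le\beta_n\le\ell(t_n)$ and

$$\beta_n+\|\Gamma_0(F''(y)-F''(x_n))\|\le C\,\ell(t_n+\|y-x_n\|)\tag{11}$$

for all $y\in\Omega$ with $\|y-x_n\|\le r_1-t_n$. By (i), (ii) and (iv), the choice $\beta_n=\|\Gamma_0F''(x_n)\|$ is always admissible. From now on $\{t_n\}$ is built with admissible values.

The first lemma shows that (iv) only serves to select the constant $C$.

**Lemma 3.1.** *Assume (i) and (ii). Then (4) holds*

(a) *with $C=3$, always;*

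(b) *with $C=2$, if $\|\Gamma_0(F''(y)-F''(x))\|\le\omega(\|y-x\|)$ for $x,y\in\Omega$;*

(c) *with $C=2^{1-\nu}$, if the inequality in (b) holds with $\omega(t)=kt^\nu$, $0<\nu\le1$;*

(d) *with $C=1$, if (3) holds with $\ell$ convex.*

*In the four cases $\beta_n=\ell(t_n)$ is admissible, so $\{t_n\}$ can be computed a priori.*

**Proof.** Let $t\ge\|x-x_0\|$ and $s=\|y-x\|$. As $\|\Gamma_0F''(x)\|\le\ell(t)$, it suffices to show

$$\ell(t)+\|\Gamma_0(F''(y)-F''(x))\|\le C\ell(t+s).$$

The norm is at most $2\omega(t+s)$ in (a), and at most $\omega(s)$ in (b). In (c) we use $t^\nu+s^\nu\le2^{1-\nu}(t+s)^\nu$, a familiar device for Newton's method [2]. In (d) the norm is at most $\ell(t+s)-\ell(t)$, by convexity. $\square$

The method (1) does not change if $F$ is replaced by $\Gamma_0F$. So in the proofs of Lemmas 3.2, 3.3 and Theorem 3.4 we suppose $F'(x_0)=I$.

We use the known fact that one step of (1) consists of two Newton steps for the quadratic Taylor polynomial (see Ref. [5], and compare [10, Theorem 2.7]). At the point $x_n$ let us write $D=F'(x_n)$, $B=F''(x_n)$ and

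$$U=-D^{-1}F(x_n),\qquad T=D+B(U,\cdot),\qquad V=-\tfrac12T^{-1}B(U,U).$$

Then $I-L_F(x_n)=D^{-1}T$ and $x_{n+1}=x_n+U+V$. As $B$ is symmetric, the polynomial $Q(h)=F(x_n)+Dh+\frac12B(h,h)$ satisfies

$$Q(h)=T(h-U-V)+\tfrac12B(h-U,h-U).\tag{12}$$

We denote the remainder by $R(h)=F(x_n+h)-Q(h)$.

**Lemma 3.2.** *Under (i)–(v), the iterates (1) are well-defined and, for $n\ge0$,*

$$\|x_n-x_0\|\le t_n,\qquad\|\Gamma_0F(x_n)\|\le\rho_n,\qquad\|x_{n+1}-x_n\|\le t_{n+1}-t_n.$$

**Proof.** We use induction. Suppose that $x_n\in\Omega$, that the first two inequalities hold at $n$, and that the third holds at all earlier indices. Since $\|F''(x)\|\le\ell(\|x-x_0\|)$,

$$\|I-D\|\le\int_0^{t_n}\ell(\tau)\,d\tau=1-\sigma_n.$$

Banach's lemma and Lemma 2.2 give, in turn,

$$\|D^{-1}\|\le\frac1{\sigma_n},\qquad\|U\|\le u_n,\qquad\|T^{-1}\|\le\frac1{\sigma_n-\beta_nu_n},\qquad\|V\|\le v_n.$$

So $x_{n+1}$ is defined, $\|x_{n+1}-x_n\|\le d_n$ and $\|x_{n+1}-x_0\|\le t_{n+1}$. Also $\|x_{n+1}-x_1\|\le t_{n+1}-t_1<r_1-t_1$, and therefore $x_{n+1}\in\Omega$.

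Let $x_n+h\in\Omega$ and $\|h\|\le s\le r_1-t_n$. At the point $y$ of the segment $[x_n,x_n+h]$ at distance $\tau$ from $x_n$ we have

$$\|F''(y)-B\|\le C_n\ell(t_n+\tau)-\beta_n.$$

This is (ii) for $n=0$ and (11) for $n\ge1$. The right side is continuous and non-negative for $\tau\ge0$. Applying the mean value inequality twice, we obtain

$$\|R(h)\|\le C_n\varphi(t_n,s)-\tfrac12\beta_ns^2.\tag{13}$$

By (12), $F(x_{n+1})=\frac12B(V,V)+R(U+V)$. By (8), $\frac12\beta_nv_n^2=q_n(d_n)$. Consequently,

$$\|F(x_{n+1})\|\le q_n(d_n)+C_n\varphi(t_n,d_n)-\tfrac12\beta_nd_n^2=\rho_{n+1}.\qquad\square$$

**Lemma 3.3.** *Assume (i)–(v). Let $z\in\Omega$ be a zero of $F$, $h=z-x_n$ and $W=h-U$. Then*

$$W=-D^{-1}\big[\tfrac12B(h,h)+R(h)\big],\qquad z-x_{n+1}=-T^{-1}\big[R(h)+\tfrac12B(W,W)\big].\tag{14}$$

*If $C=1$ and $\|z-x_0\|\le r_1$, then $\|z-x_n\|\le r_1-t_n$ for all $n\ge0$.*

**Proof.** We have $Q(h)+R(h)=0$. The first identity follows from the definition of $Q$, and the second from (12).

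Let $C=1$ and suppose $\|h\|\le e:=r_1-t_n$. As $\rho_n=f(t_n)$, we have $\varphi(t_n,e)=\sigma_ne-\rho_n$. Then (13) and (14) give

$$\|R(h)\|\le-q_n(e),\qquad\|W\|\le\frac{\varphi(t_n,e)}{\sigma_n}=e-u_n.$$

Using (14) and (8),

$$\|z-x_{n+1}\|\le\frac{-q_n(e)+\frac12\beta_n(e-u_n)^2}{\sigma_n-\beta_nu_n}=e-d_n=r_1-t_{n+1}.$$

The result follows by induction. $\square$

To state the main theorem, let

$$g(t)=a-t+\varphi(0,t).$$

This function is strictly convex, tends to infinity, and satisfies $g(0)>0\ge g(r_1)$. So it has positive roots $s_1\le s_2$, and $s_1\le r_1\le s_2$. If $C=1$, then $g=f$ and $s_1=r_1$. If $C>1$, then $s_1<r_1<s_2$.

**Theorem 3.4.** *Let us assume (i)–(v). Then:*

(a) *The sequence (1) is well-defined, lies in $B(x_1,r_1-t_1)$ for $n\ge1$, and converges to a solution $x^*$ of $F(x)=0$, with*

$$\|x^*-x_n\|\le t^*-t_n\le r_1-t_n.$$

(b) *We have $\|x^*-x_0\|\le s_1$, and $x^*$ is the only solution in $\Omega\cap\big(\overline{B(x_0,s_1)}\cup B(x_0,s_2)\big)$.*

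(c) *If $s_1<s_2$, which is always so for $C>1$, there is a constant $K$ such that*

$$\|x^*-x_{n+1}\|\le K\big(w_n\|x^*-x_n\|^2+\|x^*-x_n\|^4\big),$$

*where $w_n=\sup\{\|\Gamma_0(F''(y)-F''(x_n))\|:y\in[x_n,x^*]\}$. In this case the order is at least two. It is at least $2+\nu$ if $F''$ is Hölder continuous of exponent $\nu$ near $x^*$, and at least four if $F''$ is constant.*

**Proof.** By Lemma 3.2 and Theorem 2.3, $\{x_n\}$ is a Cauchy sequence in $B(x_1,r_1-t_1)$ for $n\ge 1$. Its limit $x^*$ belongs to $\Omega$ by (v) and satisfies the stated bound. As $\rho_n\to0$, we have $F(x^*)=0$. This proves (a).

Let $z\in\Omega$ be any solution. Taylor's formula at $x_0$ gives

$$\|z-x_0\|\le a+\varphi(0,\|z-x_0\|),$$

that is, $g(\|z-x_0\|)\ge0$. So $\|z-x_0\|\le s_1$ or $\|z-x_0\|\ge s_2$. Since $\|x^*-x_0\|\le r_1$, and either $r_1=s_1$ or $r_1<s_2$, we obtain $\|x^*-x_0\|\le s_1$.

It remains to prove uniqueness in the convex set $S=\Omega\cap\overline{B(x_0,s_1)}$. If $s_1<s_2$, then

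$$\|I-F'(x)\|\le1+g'(s_1)<1,\qquad x\in S.\tag{15}$$

So $x\mapsto x-F(x)$ has Lipschitz constant less than one on $S$, and it has at most one fixed point there. If $s_1=s_2$, then $C=1$. By Lemma 3.3, every solution $z\in S$ satisfies $\|z-x_n\|\le r_1-t_n\to0$, so $z=x^*$. This proves (b).

Finally, let $s_1<s_2$. By (15), $F'(x^*)$ is invertible, so the operators $D^{-1}=F'(x_n)^{-1}$ are bounded uniformly in $n$. Since $\|D^{-1}B(U,\cdot)\|\le1/2$, we have $\|T^{-1}\|\le2\|D^{-1}\|$. Moreover $\|B\|\le\ell(r_1)$, $w_n\le2\ell(r_1)$ and $\|R(h)\|\le\frac12w_n\|h\|^2$ for $h=x^*-x_n$. The first identity in (14) gives $\|W\|=O(\|h\|^2)$, and the second gives (c). $\square$

Lemma 3.1(c) yields the following case.

**Corollary 3.5.** *Assume (i), and let $\|\Gamma_0(F''(y)-F''(x))\|\le k\|y-x\|^\nu$ in $\Omega$, with $0<\nu\le1$ and $b+k>0$. Suppose that*

$$\frac a{\kappa(2^{1-\nu})}-t+\frac b2t^2+\frac{k\,t^{2+\nu}}{(1+\nu)(2+\nu)}$$

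*has a positive root and that (v) holds. Then the conclusions of Theorem 3.4 hold. If $\nu<1$, the order is at least $2+\nu$.*

For $\nu=1$ the function above is (2), and the choice $\beta_n=p''(t_n)$ gives the majorizing sequence of [10]. So we recover Theorem 3.5 of [10], with the same domain, error bounds and uniqueness ball.

**Note.** Part (a) of Theorem 3.4 also holds for the Chebyshev–Halley family [7], in which $(I-L_F)^{-1}$ is replaced in (1) by $(I-\alpha L_F)^{-1}$, $0\le\alpha\le1$. We take $T=D+\alpha B(U,\cdot)$ and $v_n=\beta_nu_n^2/(2(\sigma_n-\alpha\beta_nu_n))$, with the corresponding $t_1$ in (v). Then

$$Q(U+V)=(1-\alpha)B(U,V)+\tfrac12B(V,V),\qquad q_n(d_n)=(1-\alpha)\beta_nu_nv_n+\tfrac12\beta_nv_n^2.$$

The new $d_n$ lies between $u_n$ and the old one. With these identities in place of (8) and (12), the proofs of Lemma 2.2, Theorem 2.3 and Lemma 3.2 are unchanged.

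Now we study how far the criterion can be improved. Let $\omega(0)=0$ and consider, on the real line,

$$F(x)=a-x+\varphi(0,|x|),\qquad x_0=0.$$

This function satisfies (i) and (ii). It satisfies the assumption of Lemma 3.1(b) if $\omega$ is subadditive, in particular if $\omega(t)=kt^\nu$, and it satisfies (3) if $\ell$ is convex. It has no zero unless $g$ has a positive root. Thus, in each of these classes, $\kappa$ cannot be replaced by a number greater than one.

To show that the value one is impossible for $C>1$, we prescribe second derivatives at finitely many points by the standard logarithmic cut-off. We use the max-norm in $\mathbb R^2$.

**Lemma 3.6.** *Let $\Phi:\mathbb R^2\to\mathbb R^2$ be of class $C^\infty$, let $z_1,\dots,z_N$ be distinct points, and let $P_1,\dots,P_N$ be symmetric bilinear maps. For every small $\delta>0$ there is a $C^\infty$ map $F$, equal to $\Phi$ outside the balls $B(z_n,\delta)$, such that*

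$$F(z_n)=\Phi(z_n),\qquad F'(z_n)=\Phi'(z_n),\qquad F''(z_n)=\Phi''(z_n)+P_n,$$

*and $\|F''(x)-\Phi''(x)-\chi_n(x)P_n\|\le\delta$ on $B(z_n,\delta)$, for some functions $0\le\chi_n\le1$.*

**Proof.** Take $\delta<1$ so small that the balls are disjoint. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. For $0<\delta'<\delta$, and with $|\cdot|$ the Euclidean norm, put

$$\chi_n(x)=\chi\Big(\frac{\log|x-z_n|}{\log\delta'}\Big),\qquad\chi_n(z_n)=1,$$

$$F(x)=\Phi(x)+\tfrac12\sum_{n=1}^N\chi_n(x)P_n(x-z_n,x-z_n).$$

Each $\chi_n$ equals $1$ near $z_n$ and vanishes for $|x-z_n|\ge\delta'$. Uniformly in $x$,

$$|x-z_n|\,\|\chi_n'(x)\|+|x-z_n|^2\|\chi_n''(x)\|=O(1/|\log\delta'|).$$

The result follows from the product rule when $\delta'$ is small enough. $\square$

**Theorem 3.7.** *Let $b\ge0$, $k>0$, $1<C\le3$ and $\omega(t)=kt$. There exist $a>0$ and a $C^\infty$ map $F:\mathbb R^2\to\mathbb R^2$ with the following properties. Conditions (i) and (ii) hold at $x_0=0$, inequality (4) holds for all $x,y$, and the polynomial (2) has two distinct positive roots. However, the sequence (1) reaches a point at which $F\ne0$ and $F'$ is singular.*

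**Proof.** Let $\varepsilon=(C-1)/4$. For parameters $A,K>0$ we write

$$\pi(t)=A-t+\frac b2t^2+\frac K6t^3,\qquad\Phi(\xi,\eta)=(\pi(\xi),\pi(\eta)).$$

Let $r=r(K)$ be the positive zero of $\pi'$. Let $a_c>0$ be the value of $A$ for which $\pi(r)=0$ when $K=k$.

Starting at $x_0=0$, we define $x_n=(\xi_n,\eta_n)$ by the step $x_{n+1}=x_n+U+V$ for $\Phi$, but with $B=\Phi''(x_n)+P_n$, where

$$P_n(h,h')=(0,\,-\varepsilon K\eta_nh_2h_2'),\qquad 0\le n<N,$$

$$P_N(h,h')=\big(\theta\varepsilon K\xi_N(h_2h_2'-h_1h_1'),\,0\big).$$

Note that $P_0=0$. We shall choose $N$ and $\theta\in[0,1]$, and then realize these steps as steps of (1).

*First let $K=k$ and $A=a_c$.* Up to the index $N$, both coordinates are sequences (7) for $f=\pi$, with the constant $C$ of Section 2 equal to one. The first has $\beta_n=\pi''(\xi_n)$ and the second has $\beta_n=\pi''(\eta_n)-\varepsilon k\eta_n$. If continued indefinitely, both increase to $r$, by Theorem 2.3.

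Since $r$ is a double root, in both cases $u_n/(r-t_n)\to1/2$ and $\pi''(t_n)u_n/\sigma_n\to1/2$. If $\gamma$ is the limit of $\beta_n/\pi''(t_n)$, it follows that

$$\frac{r-t_{n+1}}{r-t_n}\longrightarrow\frac12-\frac{\gamma}{4(2-\gamma)}.$$

We have $\gamma=1$ for the first coordinate and $\gamma<1$ for the second. Hence

$$\frac{r-\eta_n}{r-\xi_n}\longrightarrow\infty.\tag{16}$$

At the step $N$ the operator $T$ is triangular. The second coordinate makes an ordinary Super-Halley step, so $U_2\ge(r-\eta_N)/2$ and $V_2>0$. Put $c=\theta\varepsilon k\xi_N$, $\beta=\pi''(\xi_N)-c\ge0$ and $\sigma=-\pi'(\xi_N)$. Then $U_1>0$ and

$$V_1=\frac{\beta U_1^2+cU_2^2+2cU_2V_2}{2(\sigma-\beta U_1)},\qquad 0<\sigma-\beta U_1\le\pi''(r)(r-\xi_N).$$

For $\theta=0$ we have $\xi_{N+1}<r$, by Lemma 2.2. For $\theta=1$,

$$V_1\ge\frac{\varepsilon k\xi_N(r-\eta_N)^2}{8\pi''(r)(r-\xi_N)}.$$

By (16), this exceeds $r-\xi_N$ when $N$ is large, and then $\xi_{N+1}>r$. We fix such an $N$.

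*Now we move the parameters.* The points $x_1,\dots,x_{N+1}$ depend continuously on $(A,K,\theta)$ for $(A,K)$ near $(a_c,k)$ and $\theta\in[0,1]$. So we can choose $A<a_c$ and $K<k$ such that all the steps are defined, $0<\xi_1<\dots<\xi_N<r(K)$, and $\xi_{N+1}-r(K)$ has opposite signs at $\theta=0$ and $\theta=1$. We choose $\theta$ with $\xi_{N+1}=r(K)$.

Then $\Phi'(x_{N+1})$ is singular. Also $\pi(r(K))\le\pi(r(k))<0$, so $\Phi(x_{N+1})\ne0$. With $a=A<a_c$, the polynomial (2) has two distinct positive roots.

*Finally we construct $F$.* The bilinear map $(h,h')\mapsto(c_1h_1h_1'+c_2h_2h_2',\,c_3h_2h_2')$ has norm $\max\{|c_1|+|c_2|,|c_3|\}$. Hence $\|\Phi''(0)\|=b$, the map $\Phi''$ has Lipschitz constant $K$, and for $1\le n\le N$ and $0\le\chi\le1$,

$$\|\Phi''(x_n)+\chi P_n-\Phi''(0)\|\le K\|x_n\|,\qquad\|P_n\|\le2\varepsilon K\|x_n\|.$$

We apply Lemma 3.6 at $x_1,\dots,x_N$, with $\delta$ so small that the closed balls contain neither $0$ nor $x_{N+1}$. As $K<k$ and $x_n\neq0$, for small $\delta$ we obtain, for all $x$,

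$$\|F''(x)-F''(0)\|\le k\|x\|,\qquad\|F''(x)-\Phi''(x)\|\le2\varepsilon k\|x\|.$$

Since $\Gamma_0=-I$, conditions (i) and (ii) hold. Moreover,

$$\begin{aligned}\|F''(x)\|+\|F''(y)-F''(x)\|&\le b+k\|x\|+k\|y-x\|+2\varepsilon k(\|x\|+\|y\|)\\&\le(1+4\varepsilon)\,\ell(\|x\|+\|y-x\|),\end{aligned}$$

which is (4). By construction, $x_0,\dots,x_{N+1}$ are the iterates (1) for $F$, and $F=\Phi$ near $x_{N+1}$. $\square$

Thus, for $\omega(t)=kt$ with $k>0$, and subject to the condition on the domain, the existence of a positive root of (2) guarantees convergence for all operators satisfying (i), (ii) and (4) if and only if $C=1$.

## 4. Examples

We apply the results to an integral equation and to two scalar equations. In none of them is the second derivative Lipschitz continuous near the starting point.

**Example 1.** In $C[0,1]$, with the max-norm, consider

$$F(x)(s)=x(s)-y(s)-\int_0^1G(s,t)\,|x(t)|^{5/2}\,dt,$$

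where $y\ne0$ and $G\ne0$ are continuous. Let $\mu=\max_s\int_0^1|G(s,t)|\,dt$ and $x_0=0$. Then $\Gamma_0=I$, $a=\|y\|$, $b=0$ and

$$F''(x)(h,h')(s)=-\frac{15}4\int_0^1G(s,t)\,|x(t)|^{1/2}h(t)h'(t)\,dt.$$

Corollary 3.5 applies with $\nu=1/2$ and $k=15\mu/4$. The majorant is

$$f(t)=\frac a{\kappa(\sqrt2)}-t+\mu t^{5/2},$$

and it has a positive root if and only if $\mu a^{3/2}\le\frac25\big(\frac35\kappa(\sqrt2)\big)^{3/2}$. So Super-Halley method converges, with order at least $5/2$, whenever

$$\mu a^{3/2}\le0.173.$$

To compare, take $G\equiv\mu$ and $y\equiv a$. The solutions are the constants $\xi$ with $\xi=a+\mu|\xi|^{5/2}$, and there are none if $\mu a^{3/2}\ge0.186$. Every solution is greater than $a$, so a uniform bound $M$ for $\|F''\|$ on a set containing a solution satisfies $Ma>\frac{15}4\mu a^{3/2}$. Therefore any test that requires $Ma\le1/2$ fails already for $\mu a^{3/2}\ge2/15=0.133\ldots$

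**Example 2.** Let $F:\mathbb R\to\mathbb R$ satisfy $F(0)=a$, $F'(0)=-1$ and

$$F''(x)=b+\frac k3\,x\sin\frac1x,\qquad F''(0)=b,$$

with $k>0$. Take $x_0=0$ and $\omega(t)=kt$. Then (ii) holds and

$$|F''(x)|+|F''(y)-F''(x)|\le b+\frac k3\big(2|x|+|y|\big)\le\ell(|x|+|y-x|).$$

So $C=1$, and (1) converges whenever the polynomial (2) has a positive root. Here $F''$ is not Lipschitz in any neighbourhood of $0$, so (3) fails for every convex $\ell$.

Continuity of $F''$ is not needed either. If $F(0)=a$ and $F'(x)=-1+bx+cx^2\sin(1/x)$, with $c>0$, then $F''$ exists everywhere and is discontinuous at $0$. Condition (ii) holds with $\omega(t)=c(1+2t)$. Taking $C=3$, Theorem 3.4 gives convergence whenever

$$\frac a{0.864}-t+\frac{b+c}2t^2+\frac c3t^3$$

has a positive root.
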